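# The price of dimension selection in optimistic planning for hybrid-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many model calls it costs a planner not to know which action to refine next, in discounted control of Lipschitz systems with a continuous and a discrete input. A dimension selection rule, together with any valid bounds on the variation of the value, defines a near-optimal tree. If this tree has width at most $N$ down to depth $H$, a planner that knows the rule needs $O(NH^2)$ calls. For the rules of the OPHIS algorithm, not knowing the Lipschitz constants costs only a polynomial factor in $H$. For three natural classes of rules that depend only on the depth, the worst-case budget at fixed $N\ge2$ is, up to polynomial factors, $e^{\pi\sqrt{H/3}}$, $e^{\pi\sqrt{2H/3}}$ and $2^H$. We then let the dimension depend on the set, and measure near-optimality with a margin $\theta>1$. The optimal exponent of $N$ is exactly the least positive integer $k$ with $\theta^{k-1}(\theta-1)\ge1$. The lower bounds hold for randomized planners and known dynamics, with a state dimension that grows with $H$. Only model calls are counted.

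*Key words:* Optimal control; planning; hybrid-input systems; lower bounds; adaptivity

## 1 Introduction

We study optimistic planning for nonlinear systems whose input has a continuous and a discrete component. For such systems, Lal, Morărescu, Daafouz and Buşoniu [1] introduced the algorithms OPHIS and SOPHIS, building on planners for discrete [3] and continuous [4] inputs. Both algorithms repeatedly select a set of input sequences, and then a dimension along which to split it. SOPHIS frees the first decision from the Lipschitz constants. In [1] and its sequel [2], the dependence of the second decision on these constants is regarded as unavoidable. We ask how far this can be improved: can a planner do as well as if it had been given the best dimension selection rule for the problem?

As in [1], we judge a rule by its near-optimal tree. Let $N$ bound the number of near-optimal sets at each depth up to $H$. With the rule in hand, $O(NH^2)$ model calls give the accuracy associated with depth $H$. We determine the budget needed without it.

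Our first result concerns rules that depend only on the depth. Their price is governed by the number of set shapes they can produce. All tunings of OPHIS together produce polynomially many shapes, so the Lipschitz constants can be removed at polynomial cost. Suppose instead that we only know that earlier actions are refined at least as much as later ones. Then, even for $N=1$, the necessary and sufficient budget is the number of integer partitions of $H$, up to polynomial factors. We obtain equally tight answers for two other classes.

Our second result shows how the price depends on the slack in the comparison. Count a set as near-optimal when its value is within $\theta$ diameters of the optimum; the definition of [1] has $\theta=1$. When the dimension may depend on the set, the optimal exponent of $N$ is an integer step function of $\theta$. It equals 1 for $\theta\ge2$, equals 2 from the golden ratio up to 2, and tends to infinity as $\theta\downarrow1$.

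Finally, we give a scalar system on which OPHIS and SOPHIS converge more slowly than any power of the budget, however they are tuned. On the same system, one of our planners converges exponentially in a power of the budget.

The lower bounds are finite-depth statements. Their problems depend on $H$, have up to $2H$ states, and use valid diameters fitted to the problem rather than the Lipschitz formula. As in [1], the budget counts only model calls.

In optimistic optimization, SOO [5], POO [6] and SequOOL [7] adapt to unknown smoothness, but take the hierarchical partition as given. SOPC [4] needs no Lipschitz constant for continuous inputs, but follows one fixed splitting order. The closest works on choosing the partition are those of Bull [8] and of Sunkara and Tripathy [9]. The former adapts an axis-parallel partition for noisy bandits in fixed dimension, under regularity conditions. The latter learns a partition for multi-index functions. We know of no published matching bounds on the cost of an unknown splitting order.

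Section 2 states the problem, and Section 3 recalls OPHIS and defines the comparison. Section 4 describes two planners, Section 5 gives the bounds, and Section 6 the example. Section 7 concludes. All proofs are in the supplementary material after the references.

## 2 Problem statement

Consider the system $x_{k+1}=f(x_k,u_k)$, with a given $x_0$ and states in a subset $X$ of a Euclidean space of any dimension. The action is $u_k=(c_k,d_k)\in U=[0,1]\times\{0,\dots,p\}$, where $p\ge1$. For a reward function $\rho$ and a discount factor $\gamma\in(0,1)$, let
$$v_K(\mathbf u)=\sum_{k<K}\gamma^k\rho(x_k,u_k),\qquad v=v_\infty,\qquad v^*=\sup_{\mathbf u}v(\mathbf u).$$

**Assumption 1.** *Rewards lie in $[0,1]$. For each $d$, the maps $f$ and $\rho$ are Lipschitz for the distance $\|x-x'\|+|c-c'|$, with constants $L_f,L_\rho>0$. Moreover, $\gamma L_f<1$.*

These are the assumptions of [1]. Since $v$ is continuous on the compact space $U^\infty$, an optimal sequence exists.

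A *planner* with budget $n$ evaluates $(f,\rho)$ at no more than $n$ points of $X\times U$, adaptively and possibly at random. It then returns a sequence. A finite sequence is extended arbitrarily, which cannot lower its value.

## 3 Optimistic planning and dimension selection

Fix an odd integer $M\ge3$ and let $Z=\max(M,p+1)$. Constants in asymptotic notation may depend on $M$, $p$ and the margin $\theta$ defined below.

A *set* $S$ has a horizon $D=D(S)$. For each $k<D$, it fixes $d_k$ and restricts $c_k$ to one of the $M^{s(k)}$ equal closed subintervals of $[0,1]$. Later actions are free, and $s(k)=0$ for $k\ge D$. The pair $(D,s)$ is the *shape* of $S$. Its *depth* and *volume* are
$$D+\sum_k s(k)\qquad\text{and}\qquad \mu(S)=(p+1)^{-D}M^{-\sum_k s(k)}.$$
The *sample value* $v(S)$ is $v_D$ evaluated at the interval centers.

A discrete split fixes $d_D$ and creates $p+1$ children. A continuous split divides the interval of a dimension $k<D$ and creates $M$ children. The root is $U^\infty$. A *chain* $S_0\supset\dots\supset S_H$ starts at the root and passes to a child at each step.

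OPHIS and SOPHIS compute
$$\lambda_k=L_\rho M^{-s(k)}\gamma^k\sum_{i<D-k}(\gamma L_f)^i,\qquad k<D.\tag{1}$$
They split discretely if no $\lambda_k$ exceeds $\gamma^D/(1-\gamma)$. Otherwise they split the first dimension that maximizes $\lambda_k$. We call the rules obtained by varying $L_f$ and $L_\rho$ the *Lipschitz rules*. Both algorithms expand a set only if its sample value is the largest among the unexpanded sets generated at its depth.

**Definition 2.** A *rule* prescribes for each depth whether the splits are discrete or continuous. In the latter case it also prescribes a dimension for each set at that depth. A rule is:

- *uniform* if the dimension depends only on the depth;
- *monotone* if it is uniform and $s$ is always nonincreasing;
- *gradual* if it is monotone and $s(k)-s(k+1)\le1$ always holds, for all $k$.

Gradual rules are modelled on the splitting behavior described in [1, Lemma 5].

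**Definition 3.** Numbers $\delta_0,\dots,\delta_H$ are *valid diameters* for a rule if, for every set $S$ at depth $h\le H$ in its tree, the values
$$v_K(\mathbf u),\qquad \mathbf u\in S,\quad D(S)\le K\le\infty,$$
lie in an interval of length $\delta_h$. For a *margin* $\theta\ge1$, the near-optimal sets at depth $h$ are
$$\mathcal T_h^\theta=\{S\text{ at depth }h:\ v(S)+\theta\delta_h\ge v^*\}.$$
The *width* is $\max_{h\le H}|\mathcal T_h^\theta|$.

With correct Lipschitz constants, the diameter $\sum_k\lambda_k+\gamma^D/(1-\gamma)$ of [1] is valid. Indeed, $v_D$ varies over a set by at most $\sum_k\lambda_k$ [1, proof of Lemma 3], and the later rewards add between 0 and $\gamma^D/(1-\gamma)$. For $\theta=1$ we recover the near-optimal tree of [1]. In general, $\mathcal T_h^\theta$ contains the sets that OPHIS can expand when its diameters are inflated by the factor $\theta$.

**Definition 4.** For a family $\mathcal F$ of rules, $n^*(\mathcal F,\theta,H,N)$ is the least budget of a planner with the following property. Whenever a problem satisfying Assumption 1 has a rule in $\mathcal F$ and valid diameters with width at most $N$, the planner returns a sequence of value at least $v^*-\delta_H$, with probability at least $3/4$.

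The planner may know $\mathcal F,\theta,H,N$ and the constants of Assumption 1. It is not told the rule. If it were, it could keep the $N$ best sets at each depth and use $O(NH^2)$ calls, by the argument for Theorem 7a) below.

## 4 Planners without a dimension selection rule

Both planners take a depth $H\ge1$ and an integer $W\ge1$.

### 4.1 Planning over shapes

The first planner applies to a family $\mathcal F$ of uniform rules. It runs the simultaneous search of [5], in the depth-by-depth form of [7], separately for each shape.

**Algorithm 1 (SHAPES)**

1. Retain the root.
2. For $h=1,\dots,H$, and for each shape that a rule in $\mathcal F$ has at depth $h$, evaluate all children of retained sets that have this shape. Retain the $W$ best, or all if there are fewer.
3. Return the center sequence of the best set evaluated.

### 4.2 Planning by covering

The second planner builds no tree. Let $Y$ be the grid of length-$H$ sequences whose continuous actions are centers of the intervals of length $M^{-H}$. A point of $Y$ is a string of $H(H+1)$ digits: one discrete action and $H$ base-$M$ digits per step. Each split fixes one digit. We identify a set of depth at most $H$ with its grid points, so that $\mu$ is the uniform measure on $Y$. Put
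$$J=\lceil H\log_2Z\rceil,\qquad \eta=\frac1{4J},\qquad q=\left\lceil24Z^2H(H+1)JW\ln\!\big(J(8Z)^H\big)\right\rceil .$$

**Algorithm 2 (COVER).** Set $R_0=Y$. For $j=1,\dots,J$:

1. Let $R'$ consist of the points that differ in at most one digit from a point of $R_{j-1}$. Stop if $R'$ is empty.
2. Evaluate $v_H$ at $q$ independent uniform points of $R'$.
3. Call a set $S$ of depth at most $H$ a *candidate* if $2^{-j}\le\mu(S)<Z2^{-j}$. Its *score* is the least value among the new samples in $S$, or $+\infty$ if there is none.
4. Starting from $R_j=\emptyset$, examine the candidates in order of decreasing score. Add $S\cap R'$ to $R_j$ if
$$\mu\big((S\cap R')\setminus R_j\big)\ge2\eta2^{-j}\quad\text{and}\quad\mu(R_j)\le2ZW2^{-j}.$$

Return the best point sampled.

The greedy selection in step 4 is borrowed from covering arguments for maximal functions [10]. A direct implementation takes time exponential in $H^2$, so we use COVER to settle the number of model calls and do not propose it as a practical controller.

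### 4.3 Removing the parameters

A standard scheduling device removes $H$ and $W$. Suppose a run costs at most $WC(H)$ calls. Execute all runs in which $W$ is a power of two, in increasing order of the key $WH^2C(H)$, and keep the sequence with the best evaluated value. The runs with key at most $x$ cost at most $\sum_H2x/H^2<4x$ in total. Hence the guarantees below hold for these *anytime* versions with an extra factor $O(H^2)$.

## 5 Analysis

Section 5.1 provides the hard problems. Section 5.2 treats uniform rules, and Section 5.3 treats general rules.

### 5.1 Hard problems

A *payoff* of horizon $K$ is a list of nonnegative functions $g_k(u_0,\dots,u_k)$, $k<K$, that are Lipschitz in the continuous actions. The first lemma turns payoffs into control problems and records the usual needle-in-a-haystack argument.

**Lemma 5.** *a) Given finitely many payoffs of horizon $K$, there are $\sigma>0$ and corresponding problems in which $\gamma^k\rho(x_k,u_k)$ equals $\sigma g_k$ for $k<K$ and $0$ afterwards. These problems satisfy Assumption 1 with the prescribed constants, and share the same dynamics on a subset of $\mathbb R^{2K}$.*

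*b) Suppose that $r$ payoffs agree with a common reference payoff outside pairwise disjoint regions $E_1,\dots,E_r\subseteq U^\infty$, respectively. A planner that, on each problem $i$, returns a point of $E_i$ with probability at least $3/4$ has budget at least $3r/4-1$.*

The factor $\sigma$ scales values and diameters alike, so we omit it.

Call a chain *outer* if it takes the first or the last subinterval at every continuous split. A reward placed on a member of such a chain does not show in the sample values until that member's splits have been made. We can therefore reward many chains at once, while each rule sees only a few.

**Lemma 6.** *Let $\mathcal C$ be a collection of outer chains of depth $H$ with pairwise disjoint last sets. Suppose each chain lies in the tree of an associated uniform rule from $\mathcal F$, and call the members of the chains decoys. Then $n^*(\mathcal F,\theta,H,N)\ge\frac34|\mathcal C|-1$ in each of the following cases:*

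*a) $\theta=1$, and at most $N$ distinct decoys have any given shape.*

*b) $\theta<2$, and there is $E\in\{1,\dots,H\}$ with $Z^E\le N$ such that each associated rule has, at each depth from $E$ to $H$, at most $N$ sets contained in a decoy of depth $E$.*

### 5.2 The price for uniform rules

Let $\Phi(h)$ be the number of shapes that the rules in $\mathcal F$ have at depth $h$. Call $\mathcal F$ *closed* if following one of its rules to any depth, and splitting only discretely afterwards, gives a rule in $\mathcal F$. The gradual, monotone and uniform families are closed.

**Theorem 7.** *Let $\mathcal F$ be a family of uniform rules.*

*a) For every $\theta\ge1$, SHAPES with $W=N$ gives*
$$n^*(\mathcal F,\theta,H,N)\le ZNH^2\sum_{h=1}^H\Phi(h).$$

*b) Let $\mathcal F$ be closed. Take integers $h\ge1$, $\ell\ge\log_{p+1}\Phi(h)$ and $t\ge0$, and put $H=h+\ell+t$ and $N=(p+1)^t$. If $\theta=1$, or if $\theta<2$ and $N\ge Z^{h+\ell}$, then*
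$$n^*(\mathcal F,\theta,H,N)\ge\frac{3N\Phi(h)}{4h}-1.$$

Counting shapes, with one further choice of decoys for the uniform family, gives explicit budgets.

**Corollary 8.** *a) For the Lipschitz rules, $n^*=O(NH^9)$.*

*b) For $\theta=1$ and large $H$, the following hold up to factors polynomial in $H$, from above and from below:*

| Family | Width bound | $n^*$ |
|---|---|---|
| gradual | $1\le N\le e^{\sqrt H}$ | $N e^{\pi\sqrt{H/3}}$ |
| monotone | $1\le N\le e^{\sqrt H}$ | $N e^{\pi\sqrt{2H/3}}$ |
| uniform | any fixed $N\ge2$ | $2^H$ |

*c) For these three families, each $\theta<2$ and all large $H$, there is an $N$ with $n^*\ge Ne^{\Omega(\sqrt H)}$.*

To relate this to [1], suppose that some Lipschitz rule has $|\mathcal T_h^1|=O(m^h)$, with a branching factor $m>1$. By a), anytime SHAPES reaches depth $(\log n-O(\log\log n))/\log m$ without being given either Lipschitz constant. This matches the depth obtained for OPHIS in the proof of [1, Theorem 11].

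If SHAPES is run over all monotone rules, the correction term becomes $O(\sqrt{\log n})$. The best branching factor among these rules is therefore still attained. By b), however, no planner competes with them at an overhead polynomial in $H$.

### 5.3 The price for general rules

The guarantee for COVER involves only the volumes of level sets.

**Lemma 9.** *Let $S_0\supset\dots\supset S_H$ be a chain, and define*
$$A_h=\Big\{y\in Y:\ v_H(y)\ge\min_{S_h\cap Y}v_H\Big\}.$$
*If $\mu(A_h)\le W\mu(S_h)$ for all $h\le H$, then COVER samples a point of $S_H$ with probability at least $1-4^{-H}$. It always uses $O(WH^6)$ calls.*

For $\theta>1$, define
$$\kappa(\theta)=\min\{k\in\{1,2,\dots\}:\ \theta^{k-1}(\theta-1)\ge1\},$$
and let $\kappa(1)=\infty$.

**Theorem 10.** *Let $\mathcal F$ be the family of all rules.*

*a) For $\theta>1$, COVER gives $n^*(\mathcal F,\theta,H,N)=O(N^{\kappa(\theta)}H^6)$.*

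*b) Fix $\theta\ge1$ and a positive integer $k\le\kappa(\theta)$. There are $c,C>0$ such that every large $N$ has a depth $H\le C\log N$ with $n^*(\mathcal F,\theta,H,N)\ge cN^k$.*

Thus the exponent is 1 for $\theta\ge2$, it is 2 on $[1.618\ldots,2)$, it is 3 on $[1.465\ldots,1.618\ldots)$, and so on. At $\theta=1$, no polynomial in $N$ and $H$ suffices. The rules used in b) choose the dimension from the depth and the discrete actions alone.

Together with Corollary 8c), part a) also gives a sharp threshold for the gradual, monotone and uniform families. A budget of the form $NH^{O(1)}$ is achievable if and only if $\theta\ge2$.

## 6 An example

We now show that the choice of rule can change the convergence rate on one fixed problem. Take $p=1$, $X=[0,1]$, $x_0=1$ and
$$f(x,(c,d))=\frac{d\,x}2,\qquad \rho(x,(c,d))=\tfrac12\min(c,\tfrac23)\,(2x-1)_++\psi_d(x).$$
Let $T(k)$ be the least element of $\{1,2,4,\dots\}$ that is at least $k$. The functions $\psi_d$ vanish at 0, are linear between consecutive points $2^{-k}$, and satisfy
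$$\psi_1(2^{-k})=2^{-k}\,\mathbf 1[k=T(k)],\qquad \gamma^k\psi_0(2^{-k})=\frac{k}{2T(k)}\Big(\frac\gamma2\Big)^{T(k)}.$$
Since $0\le\psi_d(2^{-k})\le2^{-k}$ and $\psi_d(1)=0$, Assumption 1 holds with $L_f=1/2$ and $L_\rho=3$.

Mode 0 stops the process for a small immediate reward, while mode 1 waits for a larger one. The continuous input acts only at the first step.

**Proposition 11.** *On this problem, fix any tuning values $L_\rho\ge0$ and $0\le L_f<1/\gamma$ in (1). The set $S$ returned by OPHIS or SOPHIS after $n$ calls satisfies*
$$v^*-v(S)\ge e^{-O(\sqrt{\log n})},$$
*with a constant that depends on $\gamma$ and the tuning. Anytime COVER has error $e^{-\Omega(n^{1/8})}$ with probability tending to one.*

## 7 Conclusions

The Lipschitz constants can be removed from the dimension selection of OPHIS at a cost polynomial in the depth. Competing with the best gradual, monotone or uniform rule has a superpolynomial price, which we determined up to polynomial factors for small widths. For general rules, the optimal exponent of the width is $\kappa(\theta)$.

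We have not determined the exponent for uniform rules when $1<\theta<2$, nor whether the lower bounds for these rules persist in a fixed state dimension.

# Supplementary material

## List of main notations

| Symbol | Meaning |
|---|---|
| $D,\ s,\ \mu$ | horizon, splits per dimension, volume |
| $v_K,\ v(S)$ | truncated value, sample value |
| $\delta_h,\ \theta$ | diameter at depth $h$, margin |
| $H,\ N$ | target depth, bound on the width |
| $\mathcal F,\ \Phi(h)$ | family of rules, its number of shapes at depth $h$ |
| $M,\ Z$ | pieces per continuous split, $\max(M,p+1)$ |

## Proofs

### Proof of Lemma 5

a) Let $l=\min(L_f,1)$. On $\mathbb R^{2K}$, start from the origin and use the shift
$$f(x,(c,d))=l\,\big(c,\ d+1,\ x^{(1)},\dots,x^{(2K-2)}\big).$$
This map is $l$-Lipschitz. Let $X$ be the set of reachable states. A state reached after $k<K$ steps determines $k$ and all past actions, and differs from every state reached after $K$ or more steps. Define $\rho=\sigma\gamma^{-k}g_k$ at such a state, and $\rho=0$ at all other states.

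Two states whose discrete entries differ are at distance at least $l^K$. For two states with the same discrete entries, the distance is at least $l^K$ times the largest difference between their stored continuous actions. The finitely many payoffs are bounded and Lipschitz. So for small $\sigma$, all rewards lie in $[0,1]$ and are $L_\rho$-Lipschitz.

b) Include the reference payoff in a). Fix the planner's random seed and run it on the reference problem. A call reveals at most one value $g_k(u_0,\dots,u_k)$. If this value is different in problem $i$, then every extension of $(u_0,\dots,u_k)$ lies in $E_i$. This can happen for at most one $i$.

Hence all but at most $n$ of the problems produce the reference run and its output. That output lies in at most one region, so the planner succeeds on at most $n+1$ problems. Averaging over the seed gives $3r/4\le n+1$. □

### Proof of Lemma 6

For a set $Q$, let $\chi_Q(\mathbf u)=0$ if $\mathbf u$ violates a discrete action fixed by $Q$. Otherwise let
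$$\chi_Q(\mathbf u)=\Big(1-2M^H\max_{k<D(Q)}\operatorname{dist}(c_k,I_k)\Big)_+,$$
where the $I_k$ are the intervals of $Q$. Define $\zeta_Q$ in the same way, with each $I_k$ replaced by its center. Then $\zeta_Q\le\chi_Q$.

*Claim. Let $Q$ be a decoy other than the root, and let $S$ have depth at most $H$ and $D(S)\ge D(Q)$. If $\chi_Q>0$ at the center of $S$, then $S\subseteq Q$.*

All centers and endpoints are multiples of $M^{-H}/2$, so the center of $S$ lies in $Q$. Suppose that in some dimension the interval of $Q$ is shorter than that of $S$. Since the chain is outer, it then lies in the first or last piece of an interval of the same length as that of $S$. Such a piece contains no center of an interval of that length, a contradiction. So each interval of $Q$ is at least as long as the corresponding interval of $S$ and contains its center. It therefore contains the whole interval, which proves the claim.

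*The payoffs.* Fix $\xi>0$ with $\theta(1+2\xi)<2$. Take weights $\beta_1,\dots,\beta_H\ge0$ with sum 1, and write $B_j=\sum_{i\le j}\beta_i$. Define
$$G_K=\sum_{j=1}^H\beta_j\max\{\chi_Q:\ Q\text{ a decoy of depth }j,\ D(Q)\le K\},$$
where an empty maximum is 0. The function $G_K$ depends on the first $K$ actions and is nondecreasing in $K$, with $G_0=0$. The reference payoff is $g_k=G_{k+1}-G_k$ for $k<H$.

For a chain $(Q_j)$ in $\mathcal C$, add the prize
$$\xi\chi_{Q_H}+(1+\xi)\zeta_{Q_H}$$
at step $D(Q_H)-1$. The resulting problem has $v^*=2+2\xi$.

Two disjoint last sets either disagree on a discrete action or have intervals at distance at least $M^{-H}$ in some dimension. So the regions $\{\chi_{Q_H}>0\}$ are pairwise disjoint.

*The diameters.* Use the rule associated with the chain, and put
$$\delta_j=v^*-B_j\quad(j<H),\qquad\delta_H=1+\xi.$$
On $Q_j$, the values in Definition 3 lie in $[B_j,v^*]$. On $Q_H$ they lie in $[1+\xi,v^*]$. On any other set of the rule at depth $j$, the function $\zeta_{Q_H}$ vanishes, so the values lie in $[0,1+\xi]$. Hence the diameters are valid.

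A sequence with $\chi_{Q_H}=0$ has value at most $1<v^*-\delta_H$. By Lemma 5, it remains to show that the width is at most $N$.

*The width.* By the claim, every set $S\ne Q_H$ of depth at most $H$ has sample value $B_i$, where $i$ is the largest depth of a decoy containing $S$.

In case a), take $\beta_j=1/H$. A near-optimal set at depth $j$ has sample value at least $j/H$. It is therefore contained in a decoy of depth $j$, and so equals that decoy. The rule is uniform, so there are at most $N$ such sets.

In case b), take $\beta_E=1$. At depths below $E$ there are at most $Z^E\le N$ sets in all. At a depth $j\ge E$, a set contained in no decoy of depth $E$ has sample value 0. It is not near-optimal, because $\theta\delta_j\le\theta(1+2\xi)<v^*$. At most $N$ sets remain. □

### Proof of Theorem 7

a) Let $(S_h)$ be a chain of the unknown rule that contains an optimal sequence. Validity gives $v(S_h)\ge v^*-\delta_h$. Any set of the same shape with at least this sample value belongs to $\mathcal T^\theta_h$, so there are at most $N$ of them. By induction, SHAPES retains every $S_h$ whenever $W\ge N$. Its output then has value at least $v^*-\delta_H$.

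A shape at depth $h$ has at most $h$ predecessor shapes. It therefore requires at most $hZW$ evaluations, each of at most $h$ calls. Summing over the shapes gives the bound.

b) Among the shapes at depth $h$, choose a collection $\mathcal L$ of at least $\Phi(h)/h$ that have a common horizon. Give them distinct labels in $\{0,\dots,p\}^\ell$. For each $\omega\in\mathcal L$, closedness provides a rule that reaches $\omega$ at depth $h$ and then splits only discretely.

For each $\omega$ and each word $w\in\{0,\dots,p\}^t$, define a chain in this rule. Down to depth $h$, it follows the constant sequence $(c,d)=(1,0)$. Its next $\ell$ discrete actions spell the label of $\omega$, and its last $t$ spell $w$. These $N|\mathcal L|$ chains are outer. Their last sets have a common horizon and different discrete actions, so they are disjoint.

At depths up to $h$, a decoy is determined by its shape. At larger depths, its shape determines $\omega$, so the decoy is determined up to a prefix of $w$. Thus at most $N$ decoys share a shape, and Lemma 6a) settles the case $\theta=1$.

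For the other case, let $E=h+\ell$. Suppose a set of the rule for $\omega$, at depth at least $E$, lies in the depth-$E$ decoy of $\omega'$. Then $\omega$ has at least as many splits as $\omega'$ in every dimension. The totals are equal, so $\omega=\omega'$. That decoy has at most $(p+1)^t=N$ descendants at each depth up to $H$, and Lemma 6b) applies. □

### Proof of Corollary 8

a) Put $z=\gamma L_f$ and divide (1) by $L_\rho\gamma^D$. Before depth $H$, a Lipschitz rule only compares the numbers
$$M^{-s}\gamma^{-j}(1+z+\dots+z^{j-1}),\qquad1\le j<H,\quad0\le s<H,$$
with each other and with the threshold $1/((1-\gamma)L_\rho)$. Two of these numbers with the same $j$ never tie. For $j>j'$, their ratio is a positive constant times
$$1+\frac{1+z+\dots+z^{j-j'-1}}{z^{-1}+\dots+z^{-j'}},$$
which is strictly increasing in $z>0$. So each pair ties for at most one $z$.

As $z$ varies, there are therefore $O(H^4)$ orderings, ties included. Each leaves $O(H^2)$ positions for the threshold. Hence $\Phi(H)=O(H^6)$, and Theorem 7a) applies.

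b) For a shape of depth $H$, the numbers $1+s(k)$, $k<D$, form a composition of $H$. This is a bijection, so the uniform family has $\Phi(H)=2^{H-1}$. The shapes with nonincreasing $s$ correspond to the partitions of $H$.

For a gradual shape, let $C_i=|\{k:s(k)\ge i\}|$. The nonzero numbers among $D+1,C_1,C_2,\dots$ form a partition of $H+1$ into distinct parts. This is again a bijection.

Every monotone or gradual shape is reached by a rule of its class. First make the $D$ discrete splits. Then, for $i=1,2,\dots$, split the dimensions $0,\dots,C_i-1$ in order.

The number of partitions of $H$, and the number of those with distinct parts, are asymptotically [11]
$$\frac{e^{\pi\sqrt{2H/3}}}{4\sqrt3\,H}\qquad\text{and}\qquad\frac{e^{\pi\sqrt{H/3}}}{4\cdot3^{1/4}H^{3/4}}.$$
Theorem 7a) now gives all three upper bounds.

For the first two lower bounds, take $t=\lfloor\log_{p+1}N\rfloor$ and $\ell=\lceil\log_{p+1}\Phi(H)\rceil$. Then $h=H-\ell-t=H-O(\sqrt H)$. The formulas above give $\Phi(h)=\Theta(\Phi(H))$. Theorem 7b) applies because $\Phi$ is nondecreasing, and the bound follows because $n^*$ is nondecreasing in $N$.

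For the uniform family, take the $2^{H-1}$ sequences of $H$ split types that begin with a discrete split. Make every continuous split along the current last dimension $D-1$. Let the chain take the last child whenever the *next* split is continuous, and the first child otherwise.

These chains are outer. Any two of them separate into the first and last child of a common set, so their last sets are disjoint. A shape at depth $j$ determines the first $j$ split types, and hence every choice of child except the latest. So at most two decoys share a shape, and Lemma 6a) gives $n^*\ge\frac34\,2^{H-1}-1$.

c) It suffices to treat the gradual family. In Theorem 7b), take $h=\ell=\lfloor\epsilon H\rfloor$ and $t=H-2h$. This $\ell$ is admissible because $\Phi(h)\le2^h$. For a small constant $\epsilon>0$ we have $(p+1)^t\ge Z^{2h}$, and $\Phi(h)/h=e^{\Omega(\sqrt H)}$. □

### Proof of Lemma 9

The number of calls is at most $JqH=O(WH^6)$.

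Step 4 ensures that $\mu(R_j)\le3ZW2^{-j}$, and this also holds for $j=0$. Each point has at most $ZH(H+1)$ points within one digit of it. So at stage $j$,
$$\mu(R')\le6Z^2H(H+1)W2^{-j}.$$
By the choice of $q$, any fixed subset of $R'$ of measure at least $\eta2^{-j}$ is missed by the new samples with probability at most
$$\frac1{J(8Z)^H}.\tag{2}$$

Let $j^*\le J$ be the least $j$ with $2^{-j}\le\mu(S_H)$. For $j\le j^*$, let $P_j$ be the smallest member of the chain with volume at least $2^{-j}$. A split divides the volume by a number between 2 and $Z$. Hence $P_j$ is a candidate at stage $j$, it is either $P_{j-1}$ or its child, and $P_{j^*}=S_H$.

We prove by induction that, outside the failure events described below,
$$\mu(P_j\setminus R_j)\le2\eta j\,\mu(P_j).\tag{3}$$
This is clear for $j=0$. Assume it for $j-1$, and let $A$ be the level set $A_h$ belonging to $P_j$.

*Passing to $P_j$.* Suppose that $P_j$ is a child of $P_{j-1}$, and let $y\in P_j\setminus R'$. All points obtained from $y$ by varying the newly fixed digit lie in $P_{j-1}\setminus R_{j-1}$. Different points $y$ give disjoint groups, each of size $\mu(P_{j-1})/\mu(P_j)$. Therefore
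$$\mu(P_j\setminus R')\le2\eta(j-1)\,\mu(P_j)\le\tfrac12\mu(P_j).\tag{4}$$
If $P_j=P_{j-1}$, this is immediate.

*Sampling.* Say that stage $j$ succeeds if its samples hit $P_j\cap R'$, and also hit $(S\cap R')\setminus A$ for every candidate $S$ for which this set has measure at least $\eta2^{-j}$. By (4), the first set also has measure at least $\eta2^{-j}$. The number of requirements is at most
$$2+\sum_{h=1}^H2^{h-1}Z^h\le(2Z)^H.$$
By (2), the conditional probability of failure is at most $4^{-H}/J$.

*Selection.* Suppose the stage succeeds. A candidate $S$ examined before $P_j$ has score at least $\min_{P_j}v_H$, so all its new samples lie in $A$. It follows that $\mu((S\cap R')\setminus A)<\eta2^{-j}$. If $S$ is accepted, it contributes new points of measure at least $2\eta2^{-j}$, and at least half of this measure lies in $A$. These contributions are disjoint. So when $P_j$ is examined,
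$$\mu(R_j)\le2\mu(A)\le2W\mu(P_j)\le2ZW2^{-j}.$$
Thus either $P_j\cap R'$ is added, or its uncovered part has measure less than $2\eta2^{-j}\le2\eta\mu(P_j)$. Together with (4), this proves (3).

All stages up to $j^*$ succeed with probability at least $1-4^{-H}$. The last of them then samples a point of $S_H$. □

### Proof of Theorem 10

a) Write $\kappa=\kappa(\theta)$. Let $(S_h)$ be a chain of the rule that contains an optimal sequence. All sets of the rule at depth $h$ have the same volume $\mu_h$. Validity gives $A_h\subseteq\{v_H\ge v^*-\delta_h\}$. We use two facts.

First, if $\mu_g>N\mu_h$, then $\delta_g>\theta\delta_h$. Indeed, $S_g$ has more than $N$ descendants at depth $h$. Each has sample value at least $v^*-\delta_g$, and they cannot all be near-optimal.

Second, if $\delta_h\le(\theta-1)\delta_g$, then $\mu(A_h)\le N\mu_g$. Indeed, a set at depth $g$ that meets $A_h$ has sample value at least $v^*-\delta_h-\delta_g\ge v^*-\theta\delta_g$, and there are at most $N$ such sets.

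Fix $h$ and put $h_0=h$. Let $h_{i+1}$ be the largest $g$ with $\mu_g>N\mu_{h_i}$, if there is one. Maximality gives $\mu_{h_{i+1}}\le ZN\mu_{h_i}$.

If $h_{\kappa-1}$ is defined, the first fact gives
$$(\theta-1)\delta_{h_{\kappa-1}}\ge(\theta-1)\theta^{\kappa-1}\delta_h\ge\delta_h.$$
The second fact then gives $\mu(A_h)\le N(ZN)^{\kappa-1}\mu_h$.

Otherwise the sequence ends at some $i\le\kappa-2$, and
$$\mu(A_h)\le1=\mu_0\le N\mu_{h_i}\le N(ZN)^i\mu_h.$$

So Lemma 9 applies with $W=Z^{\kappa-1}N^\kappa$. A sampled point of $S_H$ has $v_H\ge v^*-\delta_H$, which proves a).

b) *Constants.* Since $k\le\kappa(\theta)$, we have $\theta^{k-2}(\theta-1)<1$. Choose $a>\theta$ with $a^{k-2}(a-1)\le1$, and an integer $F\ge2$ with $a^{1-1/F}>\theta$. Put
$$\Delta_i=a^{k-1-i/F},\qquad I=(k-1)F,$$
so that $\Delta_I=1$. Choose an integer $b$ so large that $\xi=2\Delta_0M^{-b}$ satisfies
$$\theta(1+a\xi)<a^{1-1/F},\qquad\theta\xi<1.\tag{5}$$
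Let $t$ be the largest integer with $(p+1)^tM^{bkF}\le N$. For large $N$ we have $t>kF$.

*The payoffs.* The reference payoff gives $(\Delta_{i-1}-\Delta_i)\,|2c_i-1|$ at each step $i=1,\dots,I$, and nothing at other steps. For a word $w\in\{0,\dots,p\}^{kt}$, add a prize of 1 at step $kt-1$ if the discrete actions spell $w$. Then $v^*=\Delta_0$.

*The rule.* Call a set *faithful* if its discrete actions form a prefix of $w$. The rule has $k$ rounds. Each consists of $t$ discrete splits followed by $F$ phases of $b$ continuous splits. Number all the phases $1,\dots,kF$. In phase $i$, faithful sets are split along $c_i$, and all other sets along $c_{(i-F)_+}$. Thus $H=k(t+bF)=O(\log N)$.

At a depth $h<H$ where exactly $i$ phases are complete, put $\delta_h=\Delta_i+\xi$. Put $\delta_H=\xi$.

*Validity.* For $i=0$, all values lie in $[0,\Delta_0]$. For $i\ge1$, the horizon exceeds $I$, so every value in Definition 3 includes all the reference terms. The terms whose dimension has been split at least $b$ times vary by at most $\xi$ in total.

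In a faithful set, each of $c_1,\dots,c_i$ has been split $b$ times. If $i\le I$, the remaining terms and the prize vary by at most $\Delta_i$. If $i>I$, the horizon is $kt$ and the prize is constant, so the total variation is at most $\xi$.

In an unfaithful set, every $c_l$ with $1\le l\le i-F$ has been split at least $b$ times. This happened in phase $l$ if its ancestor was then faithful, and in phase $l+F$ otherwise. There is no prize, so the variation is at most $\xi+\Delta_{(i-F)_+}-1$. This is at most $\xi+\Delta_i$, because
$$\Delta_{(i-F)_+}-\Delta_i\le\Delta_0-\Delta_F=a^{k-2}(a-1)\le1.$$
For $i=kF$, the bound on the variation equals $\xi$. So all the diameters are valid.

*The width.* Take a depth $h<H$ with $i$ complete phases, and let $j=\lfloor i/F\rfloor$. Suppose that $S$ disagrees with $w$ within the first $jt$ steps, so that $j\ge1$. Its ancestors were unfaithful in all phases after $(j-1)F$. Hence no dimension $l>i+1-F$ has been split, and these dimensions have center $1/2$. Using (5) and $\Delta_i\ge1/a$,
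$$v^*-v(S)\ge\Delta_{i+1-F}=a^{1-1/F}\Delta_i>\theta(\Delta_i+\xi).$$

A near-optimal set therefore agrees with $w$ on the first $jt$ steps. It has at most $t$ further discrete actions and at most $bkF$ continuous splits. So there are at most $(p+1)^tM^{bkF}\le N$ such sets. At depth $H$, an unfaithful set loses at least $1>\theta\xi$, so the same bound holds.

Finally, a sequence that does not spell $w$ loses at least $1>\delta_H$. Lemma 5 gives
$$n^*\ge\tfrac34(p+1)^{kt}-1\ge cN^k.\qquad\square$$

### Proof of Proposition 11

Let $\tau$ be the first step with $d_\tau=0$. For finite $\tau$, the value of a sequence is $\frac12\min(c_0,\frac23)+V(\tau)$, where
$$V(\tau)=\sum_{i\ge0:\ 2^i<\tau}(\gamma/2)^{2^i}+\frac{\tau}{2T(\tau)}(\gamma/2)^{T(\tau)}.$$
The function $V$ is strictly increasing, and $v^*=\frac13+\sum_{i\ge0}(\gamma/2)^{2^i}$.

*OPHIS and SOPHIS.* If the tuning has $L_\rho=0$, then $c_0$ stays at $1/2$ and the error is at least $1/12$. Let $L_\rho>0$, and let $T$ be a large power of two. A sample value above $v^*-\frac12(\gamma/2)^T$ requires a set that fixes $d_0=\dots=d_T=1$. Suppose such a set is generated.

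Put $k_0=T/2+1$, and consider its ancestors $S$ with $k_0<D(S)\le T$. The first of them has a sibling $S'$ with $d_{k_0}=0$. Define the *rivals* of $S$ as the sets in the full subtree rooted at $S'$ that have the same depth and the same interval for $c_0$ as $S$.

Every rival has a strictly larger sample value than $S$, because it collects the stopping reward. Below the first depth, the parent of a rival of $S$ is a rival of the parent of $S$. By induction, all rivals of $S$ are generated and expanded before $S$ is expanded.

The last such ancestor is split discretely at horizon $T$. By (1), it satisfies
$$L_\rho M^{-s(k)}\gamma^k\le\gamma^T/(1-\gamma)\qquad(k<T).$$
Hence $\sum_{k_0<k<T}s(k)=\Omega(T^2)$. These dimensions are unsplit in $S'$, so this ancestor has $M^{\Omega(T^2)}$ rivals. Each expansion costs at least one call. A budget of $n$ therefore leaves an error of at least $\frac12(\gamma/2)^T$ for some $T=O(\sqrt{\log n})$.

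*COVER.* Let $T$ be a power of two and $H=T+2$. Take the chain that fixes $d_0=1$, selects the last subinterval for $c_0$, and then fixes $d_1=\dots=d_T=1$.

For $h\ge2$, let $D=h-1$ be the horizon of $S_h$. On $S_h$ we have $v_H>\frac13+V(D-1)$. Every sequence with $\tau<D$ has value at most this number. So $\mu(A_h)\le2^{-D}=M\mu(S_h)$. For $h\le1$, trivially $\mu(A_h)\le2\mu(S_h)$.

Lemma 9 thus applies with any $W\ge M$. After $O(T^8)$ calls, anytime COVER has sampled a point of $S_H$ with probability at least $1-4^{-H}$. Such a point has $v_H\ge v^*-2^{-T}$. Taking the largest $T$ that the budget allows completes the proof. □
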